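# A Sharp Minimax Signal Threshold for Hull Selection in Sparse Generalized Linear Models with Misspecified Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Summary

Risk models for heterogeneous populations give each of $p$ covariates a separate effect in each of $K$ subpopulations, and use overlapping groups to restrict which effects are selected together. When the groups are misspecified, the target of selection is the hull of the true nonzero pattern. Huling et al. (2018) proved an oracle property for the hull with $p$, $K$ and the coefficients fixed. We determine the signal strength that this property requires when $p$, $K$ and the number $s$ of relevant covariates grow. We assume a generalized linear model with well-conditioned sub-Gaussian covariates, a regular variance function, and at least order $s^2\log^4(pN)$ observations per subpopulation, where $N$ is the total sample size.

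For every group structure we define a combinatorial threshold $\mu^*$. With independent subpopulations, the oracle property is attainable once the hull is generated by effects whose size, in standard errors, exceeds $\mu^*+\sqrt{8\log(1+\log K)}$ by a diverging amount. The other effects inside the hull need no minimum size. If the size falls short of $\mu^*$ by a diverging amount, no method selects the hull uniformly consistently, even when the covariates are independent random signs. The general procedure takes time exponential in $K$. For hierarchies, we give an explicit threshold and attain it under arbitrary dependence between subpopulations, in polynomial time when the signal level is given.

**Keywords:** Heterogeneity; Hypergraph containers; Minimax threshold; Oracle property; Overlapping groups.

## 1. Introduction

A health system serves patients with many combinations of chronic conditions, and a covariate may predict hospital admission for only some of these combinations. Huling et al. (2018) fit a generalized linear model in each subpopulation and link the fits by an adaptive overlapping group lasso. Their groups encode a hierarchy: a covariate selected for patients with certain conditions is also selected for patients with further conditions.

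Such an assumption can fail. The main result of Huling et al., their Theorem 2, covers this possibility for an arbitrary group structure. It shows that their estimator selects the *hull*, the smallest permitted pattern containing the true one, and is as efficient as if the hull were known. The dimension and the coefficients are fixed in that theorem, and the subpopulations have comparable sizes. It therefore does not say how large the effects must be, or how the answer depends on the groups.

Several results allow growing dimension. Jenatton, Audibert, and Bach (2011) prove hull selection for least squares under an irrepresentable-type condition. Qi and Li (2024) study support recovery when the support is compatible with the groups. Gauss and Nagler (2026) obtain selection consistency and asymptotic normality for a wide class of group-structured and nonconvex penalties. The signal conditions in these works are sufficient conditions. For disjoint groups in the linear model, Liu et al. (2025) give conditions that are necessary and sufficient up to constant factors.

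Exact constants are known for unstructured selection. In the Gaussian sequence model the threshold is essentially $\sqrt{2\log p}+\sqrt{2\log s}$ (Butucea et al., 2018). Related results cover dependent noise (Gao and Stoev, 2020), Gaussian designs (Ndaoud and Tsybakov, 2020) and disjoint groups (Butucea et al., 2023).

Hull selection differs from support recovery. Many supports have the same hull, and effects inside the hull may be arbitrarily small, so the support itself may be impossible to recover. These effects are nuisance parameters, and a detected effect need not be one of those that determine the hull.

We find the minimax threshold for hull selection under the regularity and sample size conditions of Section 3.1. These conditions allow $p$ to be far larger than $N$ and allow $n_k/N\to0$. Theorem 1 treats hierarchies under arbitrary dependence between subpopulations. Theorem 2 treats every group structure under independence. Theorem 3 gives a lower bound that matches both up to an additive term of order $\sqrt{\log\log K}$, and it applies to linear, logistic and Poisson regression. The threshold is at least $\sqrt{2\log(pK)}$, so its leading constant is exact whenever $pK\to\infty$. To our knowledge, no sharp threshold for hull selection with general overlapping groups was previously known. Our estimators use different adaptive weights from those of Huling et al.

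## 2. Methodology

Subpopulation $k\in[K]=\{1,\dots,K\}$ supplies $n_k$ independent and identically distributed observations $(y,x)$, where $x$ is a row vector of length $p$. The conditional density of $y$ is
$$h(y)\exp\{y\theta-\phi(\theta)\},\qquad \theta=x\beta^0_{k,\cdot}.$$
Let $N=\sum_k n_k$, and let $\mathcal G$ be any collection of subsets that covers $[K]$. Following Jenatton et al. (2011), define
$$\operatorname{Hull}(I)=\Big(\bigcup_{G\in\mathcal G:\ G\cap I=\varnothing}G\Big)^c .$$
This operator is increasing and idempotent, with $I\subseteq\operatorname{Hull}(I)$ and $\operatorname{Hull}(\varnothing)=\varnothing$. Write
$$J_{\cdot,j}=\{k:\beta^0_{k,j}\ne0\},\qquad H_{\cdot,j}=\operatorname{Hull}(J_{\cdot,j}),\qquad H_{k,\cdot}=\{j:k\in H_{\cdot,j}\}.$$
When the groups are correctly specified, $H_{\cdot,j}=J_{\cdot,j}$.

We call $\mathcal G$ a *hierarchy* if its groups are the sets $\{k':k'\preceq k\}$ for a partial order on $[K]$. Then $\operatorname{Hull}(I)={\uparrow}I$, the set of elements at or above some element of $I$. For $1\le r\le K$, put
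$$M(r)=\max\{|Q|:\ Q\subseteq[K],\ |{\uparrow}k\cap Q|\le r\ \text{ for all }k\in Q\}.$$
Thus $M(1)$ is the size of a largest antichain, $M$ is nondecreasing, and $r\le M(r)\le K$.

For general groups we count the ways in which one coefficient can change the hull.

**Definition.** A pair $(M,g)$ of positive integers is *attained* if there is a nonempty collection $\mathcal E$ of pairs $(I,k)$, with $I\subseteq[K]$ and $k\notin\operatorname{Hull}(I)$, such that for every $(I,k)\in\mathcal E$:

- at least $M$ members of $\mathcal E$ have first entry $I$;
- at least $g$ members $(I',k')$ of $\mathcal E$ satisfy $I'\cup\{k'\}=I\cup\{k\}$.

In such a collection, each smaller pattern admits $M$ false inclusions that change its hull, and each larger pattern admits $g$ omissions that do so. We always have $M,g\le K$, and $(K,1)$ is attained with $I=\varnothing$. The underlying graph is a subgraph of the one-inclusion graph of Haussler, Littlestone, and Warmuth (1994).

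Fix an error level $\delta\in[1/N,1)$, and write
$$L=\log(3pN),\qquad \ell=1+\log K,\qquad z(\alpha)=\sqrt{2\log(1/\alpha)}.$$
Ties in the following steps are broken by a fixed rule.

**Step 1: test statistics.** We use a split-sample debiased lasso (Zhang and Zhang, 2014; van de Geer et al., 2014), with weights chosen in the manner of Javanmard and Montanari (2014). In subpopulation $k$, use $n_0=\lceil n_k/\sqrt L\rceil$ observations to compute a minimizer $\check\beta$ of the average negative log-likelihood plus $c_1\sqrt{L/n_0}\,\|\beta\|_1$. On the remaining observations, put $w_i=\phi''(x_i\check\beta)$. For each $j$, choose $u$ to minimize $\hat V=\sum_iw_iu_i^2$ subject to
$$\Big\|\sum_iw_iu_ix_i^\top-e_j\Big\|_\infty\le c_1\sqrt{L/n_k},\qquad \|u\|_\infty\le c_1\sqrt L/n_k, \tag{1}$$
where $e_j$ is the $j$th coordinate vector. Set
$$Z_{k,j}=\hat V^{-1/2}\Big[\check\beta_j+\sum_iu_i\{y_i-\phi'(x_i\check\beta)\}\Big],$$
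or $Z_{k,j}=0$ if this is undefined. We say that $(k,j)$ is *positive at threshold $t$* if $|Z_{k,j}|>t+1$.

**Step 2: screening.** Let $\hat A$ contain the covariates $j$ for which some $(k,j)$ is positive at threshold $z(\delta/(pK))$. Put $\hat s=|\hat A|$, and set $\hat H_{\cdot,j}=\varnothing$ for $j\notin\hat A$. For each $j\in\hat A$, run one of the next two steps.

**Step 3a: hierarchies.** Let $\mathcal R$ consist of $K$ and the powers of two below $K$. Start from $U=\varnothing$. For $k\notin U$, let $r(k,U)$ be the smallest member of $\mathcal R$ that is at least $|{\uparrow}k\setminus U|$. While some $k\notin U$ is positive at threshold $t_{r(k,U)}$, replace $U$ by $U\cup{\uparrow}k$. Return $\hat H_{\cdot,j}=U$. The thresholds are either
$$t_r=z\Big(\frac{\delta}{\hat s\,\ell\,M(r)}\Big)\qquad\text{or}\qquad t_r=\frac\nu2+\frac{\log r}{\nu},\quad \nu=\min(\mu-C_1,\,5\sqrt L). \tag{2}$$
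Here $\mu$ is the signal level of Section 3.1 and $C_1$ is the constant of Lemma 1.

An effect therefore needs stronger evidence when it would add many subpopulations to the hull. This is a sequential rejection scheme in the spirit of Holm (1979) and Goeman and Solari (2010).

**Step 3b: arbitrary groups.** Start from $S=\varnothing$. A *candidate* is a subpopulation outside $\operatorname{Hull}(S)$ that has not yet been tested in this step. The search runs in phases. At the start of a phase, let $Q_0$ be the set of candidates and $m=|Q_0|$. Let $g_m$ be the largest $g$ for which $(\lceil m/8\rceil,g)$ is attained, put $\lambda=8g_m/m$, and define
$$W(S,Q)=\sum_{T\subseteq Q:\ |Q_0\cap\operatorname{Hull}(S\cup T)|\le m/2}\lambda^{|T|}.$$
While the current candidate set $Q$ has more than $7m/8$ elements:

1. choose $k\in Q$ to minimize $W(S\cup\{k\},Q\setminus\{k\})$;
2. test it at threshold $z(\delta/(\hat s\ell m))$, and add it to $S$ if it is positive.

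Then begin a new phase. When no candidates remain, return $\hat H_{\cdot,j}=\operatorname{Hull}(S)$.

This rule adapts the container algorithm of Campos and Samotij (2024, Theorem B), which chooses vertices through a hard-core model and descends from Kleitman and Winston (1982). Here it ensures that few true effects are tested while the threshold is still high.

**Step 4: refitting.** Let $\hat\beta_{k,\cdot}$ be the maximum likelihood estimate supported on $\hat H_{k,\cdot}$, or zero if none exists. Equivalently, use the penalized likelihood of Huling et al. with weight $\infty$ on groups disjoint from $\hat H_{\cdot,j}$ and weight $0$ on the others.

## 3. Computation and Asymptotic Properties

Steps 1 and 4 are convex programs, and Step 3a makes at most $K$ updates per covariate. The second choice in (2) requires the signal level but no values of $M(r)$, so it gives a polynomial-time procedure for every hierarchy. The first choice requires neither $\mu$ nor $s$, but uses $O(\log K)$ precomputed values of $M(r)$. Step 3b also requires neither $\mu$ nor $s$, but a direct implementation takes time exponential in $K$. Proofs are in the Supplementary Material.

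### 3.1. Assumptions

Fix $\kappa\in(0,3/8]$. Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$. The constant $c_1$ in Step 1, and then $C_0$ below, are taken sufficiently large in terms of $\kappa$.

**(C.1)** In each subpopulation, $E(xv)^2\ge\kappa$ and $E\exp\{\kappa(xv)^2\}\le2$ for all unit vectors $v$.

**(C.2)** In each subpopulation, almost surely, $\kappa\le\phi''\le1/\kappa$ and $|\phi'''|\le1/\kappa$ on $[x\beta^0_{k,\cdot}-1,\ x\beta^0_{k,\cdot}+1]$.

**(C.3)** $\min_kn_k\ge C_0s^2L^4$.

**(C.4)** The samples from different subpopulations are independent.

Let $I^k=E\{\phi''(x\beta^0_{k,\cdot})x^\top x\}$ be the information matrix, and let $\sigma_{k,j}^2=[(I^k)^{-1}]_{jj}/n_k$. For $1\le s\le p$ and $\mu>0$, the class $\Theta(s,\mu)$ consists of the $\beta^0$ for which $A=\{j:J_{\cdot,j}\ne\varnothing\}$ has at most $s$ elements and
$$\operatorname{Hull}(D_j)=H_{\cdot,j}\ \text{ for all }j,\qquad D_j=\{k:|\beta^0_{k,j}|\ge\mu\sigma_{k,j}\}.$$
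The groups need not be correctly specified. For a hierarchy, the signal condition concerns only the minimal elements of each $J_{\cdot,j}$.

### 3.2. Asymptotic Results

Write $f(a,b)=\sqrt{2\log a}+\sqrt{2\log b}$. For a hierarchy, define
$$\mu^\circ=\max\Big\{f(pK,s),\ \max_{1\le r\le K}f\big(sM(r),\,sM(r)/r\big)\Big\}.$$

**Theorem 1.** *Let $\mathcal G$ be a hierarchy. Assume (C.1)–(C.3), with arbitrary dependence between subpopulations. Suppose that $\beta^0\in\Theta(s,\mu)$ and*
$$\mu\ge\mu^\circ+\sqrt{8\log(\ell/\delta)}+C_1.$$
*Then the estimator based on Step 3a, with either choice in (2), satisfies*
$$P(\hat H_{\cdot,j}=H_{\cdot,j}\text{ for all }j)\ge1-C\delta. \tag{3}$$
*Moreover, for every $k$ and every nonzero vector $v$ indexed by $H=H_{k,\cdot}$,*
$$\sup_t\Big|P\Big(\frac{\sqrt{n_k}\,v^\top(\hat\beta_{k,H}-\beta^0_{k,H})}{\{v^\top(I^k_{HH})^{-1}v\}^{1/2}}\le t\Big)-\Phi(t)\Big|\le C(\delta+L^{-1/2}). \tag{4}$$

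The variance in (4) is that of the oracle that knows the hull. For an arbitrary group structure, define
$$\mu^*=\max\Big\{f(pK,s),\ \max_{(M,g)\text{ attained}}f(sM,sg)\Big\}.$$

**Theorem 2.** *Let $\mathcal G$ be arbitrary, and assume (C.1)–(C.4). Suppose that $\beta^0\in\Theta(s,\mu)$ and*
$$\mu\ge\mu^*+\sqrt{8\log(\ell/\delta)}+C_1+3.$$
*Then the estimator based on Step 3b satisfies (3) and (4).*

The next theorem shows that both thresholds are sharp.

**Theorem 3.** *Suppose that $\phi$ satisfies the bounds of (C.2) on $[-2,2]$, that the covariates are independent uniform random signs, and that (C.3) and (C.4) hold. Along any sequence of problems with $\mu^*-\mu\to\infty$,*
$$\liminf\ \inf_{\hat H}\ \sup_{\beta^0\in\Theta(s,\mu)}P(\hat H_{\cdot,j}\ne H_{\cdot,j}\text{ for some }j)\ge\tfrac12 .$$
*The infimum is over all selection procedures, and the supremum may be restricted to models satisfying (C.1) and (C.2). For hierarchies, the same conclusion holds when $\mu^\circ-\mu\to\infty$.*

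Since $\log\ell=o(\log(pK))$ when $pK\to\infty$, these results give a phase transition. For each fixed $\epsilon\in(0,1)$, the oracle property is attainable uniformly under (C.1)–(C.4) at signal level $(1+\epsilon)\mu^*$, and it is not attainable uniformly at $(1-\epsilon)\mu^*$. For hierarchies the transition occurs at $\mu^\circ$, and dependence between subpopulations does not move it.

Conditions (C.1) and (C.2) are stronger than the moment conditions of Huling et al., but they are needed only for growing dimension. In their fixed-dimensional setting, let $Z_{k,j}$ be $\sqrt{n_k}$ times the unpenalized estimate and take $\delta=1/N$. The thresholds in Steps 2 and 3b then diverge and are $o(\sqrt{n_k})$, so all tests are correct with probability tending to one. Hull selection and the oracle limit law follow under their conditions, for any groups and without (C.4).

## 4. Examples

**Binary conditions.** In the hierarchy of Huling et al. with $d$ conditions, $K=2^d$. A middle level is an antichain, so $K/(d+1)\le M(r)\le K$. Hence
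$$\mu^\circ=\max\big\{\sqrt{2\log(pK)}+\sqrt{2\log s},\ \sqrt{8\log(sK)}\big\}+O(1).$$
The first term is the cost of finding the relevant covariates. The second is the cost of locating their hulls.

**Two ordinal factors.** Suppose that two factors, such as age band and disease stage, have $q$ levels each and are ordered coordinatewise. Then $K=q^2$ and $M(1)=q$.

We claim that $M(r)\le16\sqrt{Kr}$. Let $Q$ achieve $M(r)$. We may assume $|Q|>8q$. Cut the grid into boxes of side $b=\lfloor|Q|/(8q)\rfloor$. There are at most $4q/b$ increasing diagonals of boxes, so one contains at least $2b^2$ points of $Q$. A point in its lowest occupied box lies below at least $b^2$ of them. Thus $r\ge b^2\ge|Q|^2/(256K)$, as claimed.

Since $f(a,b)\le\sqrt{4\log(ab)}$,
$$\mu^\circ=\max\Big\{f(pK,s),\ \sqrt{8\log(s\sqrt K)}\Big\}+O(1).$$
For $p=s=1$ this is $2\sqrt{\log K}+O(1)$. A union bound for a single Bonferroni threshold would ask for $f(K,\sqrt K)=(1+\sqrt2)\sqrt{\log K}$.

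**Contiguous patterns.** Let $\mathcal G$ consist of the initial and final segments of $[K]$, as in Jenatton et al. (2011). Hulls are then intervals. Only the two extreme elements of a set can change its hull when removed, so $g\le2$ and $\mu^*=f(pK,s)+O(1)$.

## 5. Discussion

For independent subpopulations, and up to the additive term in Theorem 2, the worst-case difficulty of hull selection is determined by changes to a single coefficient. Simultaneous changes and weak effects inside the hull do not raise the leading constant.

Several questions remain. We do not know whether the $\sqrt{\log\log K}$ term can be removed in general. For groups that do not form a hierarchy, we do not know whether independence is necessary or whether the threshold can be reached in polynomial time. Condition (C.3) has not been optimized, and for unstructured Gaussian linear models much smaller samples suffice (Ndaoud and Tsybakov, 2020). We make no claim that the original adaptive weights attain the threshold, and we have not studied the new procedures numerically.

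## Supplementary Material

### S.1. Test statistics and refitting

**Lemma 1.** *Assume (C.1)–(C.3) and $|A|\le s$. There is a constant $C_1$, depending only on $\kappa$, such that for $e^{-3L}\le\alpha\le1$:*

*(i) if $\beta^0_{k,j}=0$ and $t\ge z(\alpha)$, then $P(|Z_{k,j}|>t+1)\le C\alpha$;*

*(ii) if $0\le t\le5\sqrt L$ and $|\beta^0_{k,j}|/\sigma_{k,j}\ge t+z(\alpha)+C_1$, then $P(|Z_{k,j}|\le t+1)\le C\alpha$.*

*Proof.* Drop the index $k$ and put $n_1=n-n_0$. By (C.3), $L$ is large when $C_0$ is large. Let $\theta_i=x_i\beta^0$, $\varepsilon_i=y_i-\phi'(\theta_i)$ and $w_i^0=\phi''(\theta_i)$. For $|t|\le1$,
$$\log E(e^{t\varepsilon_i}\mid x_i)=\phi(\theta_i+t)-\phi(\theta_i)-t\phi'(\theta_i)\le\tfrac12t^2w_i^0(1+C|t|). \tag{5}$$
The eigenvalues of $\Sigma=E\,x^\top x$ and of $I$ lie in $[c,C]$.

*Concentration.* Fix a vector $\zeta$ with $\|\zeta\|_2\le C$. Consider the pilot sample, the remaining sample or the full sample. Denote its size by $n'$ and its empirical versions of $\Sigma$ and $I$ by $\hat\Sigma$ and $\hat I$. With probability at least $1-Ce^{-3L}$,
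$$\begin{gathered}\max_{i,l}|x_{il}|+\max_i|x_i\zeta|\le C\sqrt L,\\ \|\hat\Sigma-\Sigma\|_{\max}+\|(\hat I-I)\zeta\|_\infty+|\zeta^\top(\hat I-I)\zeta|\le C\sqrt{L/n'},\end{gathered} \tag{6}$$
and
$$\Big\|\frac1{n'}\sum_ix_i\varepsilon_i\Big\|_\infty\le C\sqrt{L/n'}. \tag{7}$$
Here (6) follows from sub-Gaussian tails, Bernstein's inequality and a union bound. Given (6), inequality (7) follows from (5) by a Chernoff bound with parameter $\sqrt{L/n'}$.

Take $\zeta=I^{-1}e_j$. We work on the event that (6) holds for both parts of the sample and (7) holds for the pilot. This event does not involve the remaining responses.

*The pilot estimate.* Let $\lambda_0=c_1\sqrt{L/n_0}$, which is at least twice the bound in (7). Suppose that the lasso criterion at $\beta^0+\Delta$ is at most its value at $\beta^0$, and that $\max_i|x_i\Delta|\le1$ on the pilot sample. Taylor's theorem gives
$$\kappa\,\Delta^\top\hat\Sigma\Delta\le3\lambda_0\|\Delta_A\|_1-\lambda_0\|\Delta_{A^c}\|_1.$$
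Thus $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$. By (6) and (C.3), $\Delta^\top\hat\Sigma\Delta\ge\kappa\|\Delta\|_2^2/2$. It follows that, with $n'=n_0$,
$$\|\Delta\|_2\le C\sqrt{sL/n'},\qquad\|\Delta\|_1\le Cs\sqrt{L/n'}. \tag{8}$$
These bounds imply $\max_i|x_i\Delta|<1/2$. The sublevel set of the criterion is convex and contains $\beta^0$, so (8) holds on all of it. In particular $\check\beta$ exists, and $\Delta=\check\beta-\beta^0$ satisfies (8).

On the remaining sample, (6) and (8) give
$$\eta:=\max_i|x_i\Delta|\le CC_0^{-1/2}L^{-3/4},\qquad \frac1{n_1}\sum_i(x_i\Delta)^2\le\frac{CsL}{n_0},\qquad\Big|\frac{w_i}{w_i^0}-1\Big|\le C\eta .$$

*The variance.* The vector $u_i=(x_i\zeta)w_i^0/(n_1w_i)$ satisfies (1), because $\sum_iw_iu_ix_i^\top=\hat I\zeta$. Hence
$$\hat V\le(1+C\eta)\,\zeta^\top\hat I\zeta/n_1\le(1+C/\sqrt L)\,\sigma_j^2 .$$
For the minimizing $u$, the Cauchy–Schwarz inequality gives $1/2\le\sum_iw_iu_ix_{ij}\le C(n\hat V)^{1/2}$. So $\hat V\ge c/n$.

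*The expansion.* Write $Z_j=\beta_j^0\hat V^{-1/2}+\xi+R$, where $\xi=\hat V^{-1/2}\sum_iu_i\varepsilon_i$. Expanding $\phi'$ about $x_i\check\beta$ and using (1),
$$|R|\le C\sqrt n\Big\{\sqrt{L/n}\,\|\Delta\|_1+\|u\|_\infty\sum_i(x_i\Delta)^2\Big\}\le\frac{CsL^2}{\sqrt n}\le\frac12 .$$
Condition on the pilot sample and all covariates, and let $z=z(\alpha)\le\sqrt{6L}$. Since $z\|u\|_\infty\hat V^{-1/2}\le CL/\sqrt n$, inequality (5) gives
$$\log Ee^{\pm z\xi}\le(1+\eta')z^2/2,\qquad\eta'\le C(\eta+L/\sqrt n).$$
For large $C_0$ we have $z\eta'\le1$, and therefore $P(\pm\xi\ge z+1/2)\le e^{-z^2/2}=\alpha$. This proves (i).

Under the hypothesis of (ii),
$$|\beta_j^0|\hat V^{-1/2}\ge(t+z+C_1)(1-C/\sqrt L)\ge t+z+2$$
for a suitable $C_1$. The same tail bound then proves (ii). ∎

**Proof that (3) implies (4).** On the event in (3), $\hat\beta_{k,\cdot}$ equals the maximum likelihood estimate supported on $H=H_{k,\cdot}$. Let $\Delta$ be the error of the latter estimate. Normalize $\|v\|_2=1$, and let $\zeta$ be $(I_{HH})^{-1}v$ padded with zeros.

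Work on (6) and (7) for the full sample. Since $|H|\le s$, vectors supported on $H$ satisfy $\|\Delta\|_1\le\sqrt s\|\Delta\|_2$. The argument for (8) applies with the basic inequality $\kappa\Delta^\top\hat\Sigma\Delta\le C\sqrt{L/n}\,\|\Delta\|_1$. It shows that the estimate exists, is unique, and satisfies (8) with $n'=n$. Multiplying the score equation by $\zeta$ gives
$$v^\top\Delta_H=\frac1n\sum_i(x_i\zeta)\varepsilon_i-\zeta^\top(\hat I-I)\Delta+O\Big(\frac1n\sum_i|x_i\zeta|(x_i\Delta)^2\Big).$$
The last two terms are at most $CsL^{3/2}/n\le C(nL)^{-1/2}$ in absolute value. The summands $(x_i\zeta)\varepsilon_i$ are centered, with variance $v^\top(I_{HH})^{-1}v\ge c$ and bounded third absolute moment. The Berry–Esseen theorem gives (4). ∎

### S.2. Screening

For $a,b\ge1$,
$$z\Big(\frac{\delta}{\ell a}\Big)+z\Big(\frac\delta{\ell b}\Big)\le f(a,b)+\sqrt{8\log(\ell/\delta)}. \tag{9}$$
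Every level used below is at least $\delta/(\ell pK)\ge e^{-3L}$, because $\ell\le K\le N$.

Apply Lemma 1(i), at level $\delta/(pK)$, to all $(k,j)$ with $j\notin A$. For each $j\in A$ the set $D_j$ is nonempty, and we apply Lemma 1(ii), at level $\delta/s$, to one of its elements. Under the hypotheses of either Theorem 1 or Theorem 2, this gives $P(\hat A\ne A)\le C\delta$.

It remains to fix $j\in A$, run Step 3 with the deterministic value $s_0=|A|$ in place of $\hat s$, and show that it fails with probability at most $C\delta/s_0$. A union bound then gives (3), without any conditioning on the screening event. In the next two sections we write $D=D_j$, $H=H_{\cdot,j}$ and $Z_k=Z_{k,j}$.

### S.3. Proof of Theorem 1

The following lemma controls the effect of missed generators using only marginal probabilities.

**Lemma 2.** *Let $B$ be a random subset of $D$ with $P(k\in B)\le\pi$ for every $k\in D$, and let $1\le r\le K$ be an integer. Then*
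$$P\big(|{\uparrow}k\setminus{\uparrow}(D\setminus B)|\ge r\ \text{ for some }k\in D\big)\le4\pi M(r)/r .$$

*Proof.* Call the event $E$, and suppose that $\epsilon=P(E)>0$. Draw $q=\lceil\epsilon/(2\pi)\rceil$ independent copies $B_1,\dots,B_q$ from the law of $B$ given $E$. As functions of $B_i$, choose $k_i\in D$ and a set
$$R_i\subseteq{\uparrow}k_i\setminus{\uparrow}(D\setminus B_i),\qquad|R_i|=r.$$
Call $i$ *isolated* if $k_i\notin B_{i'}$ for all $i'\ne i$. For $i'\ne i$ we have $P(k_i\in B_{i'})\le\pi/\epsilon$. Each $i$ is therefore isolated with probability at least $1/2$, and some realization has at least $q/2$ isolated indices.

If $i$ is isolated and $i'\ne i$, then ${\uparrow}k_i\subseteq{\uparrow}(D\setminus B_{i'})$, so ${\uparrow}k_i$ does not meet $R_{i'}$. Let $Q$ be the union of the $R_i$ over isolated $i$. This union is disjoint, and each $k\in R_i$ has ${\uparrow}k\cap Q\subseteq R_i$. Hence $M(r)\ge|Q|\ge qr/2\ge\epsilon r/(4\pi)$. ∎

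For $r\in\mathcal R$, put
$$\alpha_r=\frac{\delta}{s_0\ell M(r)},\qquad a_r=z(\alpha_r),\qquad b_r=z(r\alpha_r).$$
By (9), $a_r+b_r\le\mu-C_1$. Also $a_r+b_r\le2\sqrt{6L}\le5\sqrt L$, so $a_r+b_r\le\nu$. Both choices in (2) are nondecreasing in $r$ and satisfy
$$a_r\le t_r\le\nu-b_r. \tag{10}$$
This is immediate for the first choice. For the second, $a_r^2-b_r^2=2\log r$ gives
$$t_r-a_r=\frac{(\nu-a_r)^2-b_r^2}{2\nu}\ge0,\qquad\nu-b_r-t_r=\frac{(\nu-b_r)^2-a_r^2}{2\nu}\ge0 .$$

*False inclusions.* Consider the first update that uses some $k\notin H$, and let $r=r(k,U)$. Before this update $U\subseteq H$. Hence $k$ belongs to the deterministic set
$$Q_r=\{k\notin H:|{\uparrow}k\setminus H|\le r\},$$
which has at most $M(r)$ elements. Since $|\mathcal R|\le2\ell$, Lemma 1(i) and (10) bound the probability of such an update by $\sum_rCM(r)\alpha_r\le C\delta/s_0$.

*Omissions.* Let $B_r=\{k\in D:|Z_k|\le t_r+1\}$. By Lemma 1(ii) and (10), $P(k\in B_r)\le Cr\alpha_r$ for each $k\in D$.

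Suppose that the final $U$ does not contain $H$, so that $D\setminus U\neq\varnothing$. Choose $k\in D\setminus U$ with the largest value $r=r(k,U)$. The procedure has stopped and the thresholds are nondecreasing, so $D\setminus U\subseteq B_r$. Therefore ${\uparrow}(D\setminus B_r)\subseteq U$, and
$$|{\uparrow}k\setminus{\uparrow}(D\setminus B_r)|\ge|{\uparrow}k\setminus U|\ge\lceil r/2\rceil .$$
By Lemma 2, for each fixed $r$ this has probability at most $CM(r)\alpha_r$. Summing over $\mathcal R$ gives $C\delta/s_0$. No independence between subpopulations was used. ∎

### S.4. Proof of Theorem 2

We first give a way to produce attained pairs.

**Lemma 3.** *Let $\mathcal F$ be a family of subsets of $[K]$, let $\lambda>0$, and put $W=\sum_{I\in\mathcal F}\lambda^{|I|}$. Give weight $\lambda^{|I|}$ to each pair $(I,k)$ with $k\notin\operatorname{Hull}(I)$ and $I,\ I\cup\{k\}\in\mathcal F$. If the total weight exceeds $\{M-1+(g-1)/\lambda\}W$, then $(M,g)$ is attained.*

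*Proof.* Repeat the following deletions for as long as possible. If some $I$ is the first entry of between $1$ and $M-1$ remaining pairs, delete them, at a cost of at most $(M-1)\lambda^{|I|}$. If some $I'$ equals $I\cup\{k\}$ for between $1$ and $g-1$ remaining pairs, delete them, at a cost of at most $(g-1)\lambda^{|I'|-1}$. Each member of $\mathcal F$ is used at most once in each role. Some pairs therefore survive, and they form the required collection. ∎

**Lemma 4.** *Whatever the outcomes of the tests, a phase of Step 3b that starts with $m$ candidates contains at most $61g_m$ positive tests.*

*Proof.* Consider the state $(S,Q)$ just before a test, so that $|Q|>7m/8$. Let $\mathcal F$ be the family of sets $T$ in the sum defining $W=W(S,Q)$. It is closed under taking subsets. It contains $\varnothing$, because $|Q_0\cap\operatorname{Hull}(S)|<m/8$. Thus $W\ge1$. We claim that
$$\min_{k\in Q}W(S\cup\{k\},Q\setminus\{k\})\le\tfrac78W. \tag{11}$$

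Suppose not. The quantity $W(S\cup\{k\},Q\setminus\{k\})$ is the sum of $\lambda^{|T|}$ over the sets $T\not\ni k$ with $T\cup\{k\}\in\mathcal F$. Summing over $k\in Q$, such pairs $(T,k)$ have total weight greater than $(49/64)mW$. By the definition of $\mathcal F$, those with $k\in\operatorname{Hull}(S\cup T)$ have total weight at most $mW/2$. So the pairs with $k\notin\operatorname{Hull}(T)$ have total weight greater than $mW/4$.

On the other hand, $\lceil m/8\rceil-1+g_m/\lambda<m/4$. By Lemma 3, the pair $(\lceil m/8\rceil,g_m+1)$ is attained. This contradicts the definition of $g_m$ and proves (11).

The function $W(S,Q)$ cannot increase when $S$ grows or $Q$ shrinks. At the start of the phase it is at most $(1+\lambda)^m\le e^{8g_m}$. By (11), each positive test multiplies it by at most $7/8$, and it is at least $1$ before every test. The number of positive tests is therefore at most $1+8g_m/\log(8/7)\le61g_m$. ∎

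There are at most $1+\log K/\log(8/7)\le8\ell$ phases, and each subpopulation is tested at most once. The next subpopulation and its threshold are determined by earlier outcomes. By (C.4), its statistic is independent of those outcomes, so Lemma 1 applies conditionally on the past.

*False inclusions.* A phase that starts with $m$ candidates makes at most $m$ tests. Each test of a $k\notin H$ is positive with conditional probability at most $C\delta/(s_0\ell m)$. Along every path of the search these bounds sum to at most $C\delta/s_0$. Hence $P(S\not\subseteq H)\le C\delta/s_0$.

*Omissions.* Since $(\lceil m/8\rceil,g_m)$ is attained,
$$f(s_0m,s_0g_m)\le\mu^*+\sqrt{2\log8}\le\mu^*+3.$$
By (9) and Lemma 1(ii), a test of an element of $D$ in this phase is negative with conditional probability at most $C\delta/(s_0\ell g_m)$. Until the first such error, all tests of elements of $D$ are positive. By Lemma 4, each phase tests at most $61g_m+1$ elements of $D$ up to and including that error. Summing the conditional probabilities along the path bounds the probability of any such error by $C\delta/s_0$.

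If neither type of error occurs, then $S\subseteq H$ and $D\subseteq\operatorname{Hull}(S)$ at termination. Hence $\operatorname{Hull}(S)=H$, whatever the outcomes of the tests in $H\setminus D$. ∎

### S.5. Proof of Theorem 3

We first reduce the statement for hierarchies to the general one. Let $Q$ achieve $M(r)$, and apply Lemma 3 to all subsets of $Q$ with $\lambda=1/(2r)$. Let $d_k$ count the elements of $Q$ at or below $k$, so that $\sum_{k\in Q}d_k\le r|Q|$. The total weight of pairs is
$$W\sum_{k\in Q}(1+\lambda)^{-d_k}\ge W\sum_{k\in Q}(1-\lambda d_k)\ge W|Q|/2 .$$
Thus $(\lceil M(r)/4\rceil,\lceil M(r)/(8r)\rceil)$ is attained, and $\mu^\circ\le\mu^*+4$. We may therefore assume that $\mu^*-\mu\to\infty$. Since $\mu^*\le\sqrt{8L}$, we have $L\to\infty$ and, eventually, $\mu\le\sqrt{8L}$.

*A graph of supports.* We construct a bipartite graph whose vertices are supports with at most $s$ relevant covariates. Adjacent supports differ in one coefficient and have different hulls. The minimum degrees $M_1,M_2$ of the two sides will satisfy
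$$f(M_1,M_2)\ge\mu^*-3. \tag{12}$$

Suppose first that $\mu^*=f(pK,s)$. Put $s'=\lceil s/2\rceil$. Take the supports with $s'-1$, respectively $s'$, relevant covariates, each having exactly one nonzero coefficient, and join them by inclusion. The degrees are $(p-s'+1)K\ge pK/2$ and $s'\ge s/2$.

Otherwise $\mu^*=f(sM,sg)$ for an attained pair, with collection $\mathcal E$. Restricting $\mathcal E$ to one value of $|I|$ that occurs preserves its defining property. Call its sets $I$ *lower* and its sets $I\cup\{k\}$ *upper*. Give each of the first $s$ covariates a lower or an upper pattern. The first side has exactly $\lfloor s/2\rfloor$ upper patterns, and the second side has one more. An edge changes one covariate along a member of $\mathcal E$. The degrees are at least $sM/2$ and $sg/2$. In both cases (12) holds.

*Parameters.* Put $\rho_k=\{n_k\phi''(0)\}^{-1/2}$. Identify each vertex with the parameter whose nonzero coefficients in subpopulation $k$ equal $(\mu+1)\rho_k$. All linear predictors in the rest of the proof are $O(\eta)$, where
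$$\eta=s\sqrt{L/\min_kn_k}\le CL^{-3/2}.$$
So (C.2) holds eventually. Condition (C.1) holds because $E\exp\{\kappa(xv)^2\}\le(1-2\kappa)^{-1/2}\le2$ for random signs. Also $\sigma_{k,j}=\rho_k\{1+O(\eta)\}$ and $\mu\eta\to0$, so every vertex eventually lies in $\Theta(s,\mu)$.

Let $a_i=\sqrt{2\log M_i}\le\sqrt{2L}$, and define $\omega$ by $\mu+1=a_1+a_2-2\omega$. By (12), $\omega\to\infty$. Choose $t_1,t_2$ with
$$t_1+t_2=\mu+1,\qquad0\le t_i\le(a_i-\omega)_+.$$
For an edge $e$ that changes a coefficient in subpopulation $k$, let $\beta^e$ be the point between its endpoints at distance $t_i\rho_k$ from the endpoint on side $i$.

*Claim.* Uniformly over vertices $\beta$, the average of $P_{\beta^e}$ over the edges at $\beta$ is within $o(1)$ of $P_\beta$ in total variation.

We use the truncated second moment method of sparse detection (Ingster, 1997). Let $\beta$ lie on side $i$, and write $a=a_i$ and $t=t_i$. The claim is trivial if $t=0$, so suppose that $0<t\le a-\omega$. By Hoeffding's inequality, with probability tending to one, any two distinct design columns in any subpopulation $k$ have inner product $O(n_k\eta)$. Condition on such a design, and put $\Lambda_e=dP_{\beta^e}/dP_\beta$.

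Distinct edges $e,e'$ at $\beta$ change distinct coefficients. If these lie in different subpopulations, then $E_\beta\Lambda_e\Lambda_{e'}=1$. Otherwise they change coefficients $j\ne j'$ of one subpopulation $k$ by $h,h'\in\{\pm t\rho_k\}$. Summing over its observations $l$,
$$\begin{aligned}\log E_\beta\Lambda_e\Lambda_{e'}&=\sum_l\{\phi(\theta_l+hx_{lj}+h'x_{lj'})-\phi(\theta_l+hx_{lj})-\phi(\theta_l+h'x_{lj'})+\phi(\theta_l)\}\\&=hh'\sum_lx_{lj}x_{lj'}\{\phi''(0)+O(\eta)\}=O(t^2\eta)=o(1).\end{aligned}$$

Under $P_{\beta^e}$, the variable $\log\Lambda_e$ has mean $t^2/2+o(1)$ and variance $t^2+o(1)$. Define
$$\Lambda_e'=\Lambda_e\,1\{\Lambda_e\le M_i\exp(-a\omega/4)\}.$$
Since $(a^2-t^2)/2\ge a\omega/2$, Chebyshev's inequality gives $E_\beta\Lambda_e'=1-O(\omega^{-2})$. Moreover,
$$E_\beta(\Lambda'_e)^2\le M_i\exp(-a\omega/4),\qquad E_\beta\Lambda_e'\Lambda_{e'}'\le1+o(1).$$
There are at least $M_i$ edges at $\beta$. The average of the $\Lambda_e'$ therefore has mean $1-o(1)$ and variance $o(1)$. Since $E_\beta(\Lambda_e-\Lambda_e')=o(1)$, the average of the $\Lambda_e$ tends to $1$ in $L^1(P_\beta)$. This proves the claim.

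*Conclusion.* Take any procedure, and let $R$ be its largest error probability over the vertices. Draw an edge $e$ uniformly, and generate data from $\beta^e$. Given its endpoint on side $i$, the edge is uniform among the edges at that endpoint. By the claim, the procedure fails to return the hull of that endpoint with probability at most $R+o(1)$. This holds for $i=1$ and $i=2$. The two hulls differ, so at least one of the two failures always occurs. Hence $1\le2R+o(1)$. ∎
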